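# A SHORT PROOF OF WEAK CONVERGENCE FOR A TWO-STEP INERTIAL ADAPTIVE ALGORITHM WITH DIRECTED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Chen, Du, Huang, Chen and Zhao for a two-step inertial algorithm for the split common fixed point problem. As in that theorem, the problem is consistent, the operators $U,T$ are directed with $I-U$ and $I-T$ demiclosed at the origin, the dual parameter lies in $(0,1]$, and the relaxation parameters stay away from $0$ and $2$. One inner product identity in a product space handles the dual variable, and the triangle inequality handles the inertia. The proof applies whenever the inertial displacements are summable in norm.

**Keywords.** Directed operator; Dual variable; Inertial algorithm; Split common fixed point problem; Weak convergence.

## 1. INTRODUCTION

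Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and mappings $U:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(U)$ and $F(T)$. The split common fixed point problem (SCFP) of Censor and Segal [4] asks for a point

$$x\in F(U)\quad\text{with}\quad Ax\in F(T). \tag{1.1}$$

For metric projections $U=P_C$ and $T=P_Q$, this is the split feasibility problem (SFP) of Censor and Elfving [3].

Byrne's CQ algorithm [1] for the SFP was extended in [4] to directed operators, in the form

$$x_{k+1}=U\big(x_k-\gamma A^*(I-T)Ax_k\big).$$

Here the admissible values of $\gamma$ depend on $\|A\|$. López et al. [11] removed this dependence for the SFP by choosing the stepsize adaptively. Building on the primal-dual method of Chen, Huang and Zhang [5], Zhao and Hou [14] combined an adaptive stepsize $\gamma_k$ with a dual variable $v_k$:

$$\begin{cases}v_{k+1}=(I-U)\big(x_k-\gamma_kA^*(I-T)Ax_k+(1-\lambda)v_k\big),\\ x_{k+1}=x_k-\gamma_kA^*(I-T)Ax_k-\lambda v_{k+1}.\end{cases} \tag{1.2}$$

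A one-step inertial version appeared in [15]. In 2023, Chen, Du, Huang, Chen and Zhao [6] added two inertial terms to (1.2) and proved weak convergence [6, Theorem 3.4]. Their proof, the only one known to us, estimates $\|x_k-z\|^2+\lambda\|v_k\|^2$ for a solution $z$. It uses an auxiliary norm inequality for the inertial terms and a lemma on recursions with multiplicative errors, and it follows the two branches of the stepsize rule separately.

We work instead with the unsquared distance from $(x_k,\sqrt{\lambda(1-\lambda)}\,v_k)$ to $(z,0)$. In these coordinates, the inequality needed for the dual update is exactly the defining inequality of $U$, multiplied by $\lambda$. The inertial step increases the distance by at most its own length. The theorem then follows from a single estimate, (3.6) below.

Several ingredients have earlier sources. Up to scaling, the weight $\lambda(1-\lambda)$ is the metric used by Combettes, Condat, Pesquet and Vũ [8, Section 4.3] to write the methods of [5, 12] as forward-backward iterations. Their convergence theorem concerns maximally monotone and cocoercive operators, whereas directed operators need not even be continuous. Our observation is that the same metric works for directed operators. The treatment of summable errors is the quasi-Fejér argument, see Combettes [7], and inertia is viewed as a perturbation in [9, 10]. The estimate for the adaptive step is standard [2, 11]. Everything we use is proved below.

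Section 2 recalls two definitions and Opial's lemma. Section 3 states the algorithm and proves the theorem. Section 4 specializes it to the SFP and explains how the condition on the inertial parameters in [6] must be read.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $\to$ denotes convergence in norm, and $\rightharpoonup$ denotes weak convergence. The product $H\times H$ carries the inner product $\langle(x,v),(x',v')\rangle=\langle x,x'\rangle+\langle v,v'\rangle$.

**Definition 2.1.** A mapping $S:H\to H$ is called

(i) *directed* if $F(S)\ne\varnothing$ and $\|Sx-z\|^2+\|x-Sx\|^2\le\|x-z\|^2$ for all $x\in H$ and $z\in F(S)$;

(ii) *demiclosed at the origin* if $x_k\rightharpoonup x$ and $Sx_k\to0$ imply $Sx=0$.

Expanding $\|(x-Sx)+(Sx-z)\|^2$ shows that the inequality in (i) is equivalent to each of

$$\langle x-Sx,Sx-z\rangle\ge0,\qquad \langle x-Sx,x-z\rangle\ge\|x-Sx\|^2. \tag{2.1}$$

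**Lemma 2.2** (Opial [13]). *Let $\varnothing\ne K\subseteq H$. If $\|x_k-z\|$ converges for each $z\in K$, and every weak cluster point of $\{x_k\}$ belongs to $K$, then $\{x_k\}$ converges weakly to a point of $K$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. The numbers

$$2\langle x_k,p-q\rangle=\|x_k-q\|^2-\|x_k-p\|^2+\|p\|^2-\|q\|^2$$

converge. Passing to the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. □

## 3. WEAK CONVERGENCE OF THE TWO-STEP INERTIAL ALGORITHM

Two assumptions are in force in this section:

(A1) $U$ and $T$ are directed, and $A$ is bounded and linear;

(A2) the set $\Gamma$ of solutions of (1.1) is nonempty.

**Algorithm 3.1** ([6]). Fix $\lambda\in(0,1]$, $\gamma>0$, a sequence $\{\rho_k\}\subset(0,2)$, a summable sequence $\{\varepsilon_k\}\subset[0,\infty)$, and points $x_{-1},x_0,x_1,v_1\in H_1$.

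**Iterative step.** For $k\ge1$, pick real numbers $\alpha_k,\beta_k$ with

$$\max\{|\alpha_k|,|\beta_k|\}\big(\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|\big)\le\varepsilon_k, \tag{3.1}$$

and set $y_k=x_k+\alpha_k(x_k-x_{k-1})+\beta_k(x_{k-1}-x_{k-2})$. Then compute

$$\begin{cases}r_k=(I-T)Ay_k,\\ u_k=y_k-\gamma_kA^*r_k,\\ w_k=u_k+(1-\lambda)v_k,\\ v_{k+1}=w_k-Uw_k,\\ x_{k+1}=u_k-\lambda v_{k+1},\end{cases}
\qquad\text{where}\quad
\gamma_k=\begin{cases}\dfrac{\rho_k\|r_k\|^2}{\|A^*r_k\|^2},&r_k\ne0,\\[2mm] \gamma,&r_k=0.\end{cases} \tag{3.2}$$

**Remark 3.1.** Condition (3.1) covers all the nonnegative parameters admitted in [6], and it also allows negative ones; see Example 4.2 on this point. It gives $\|y_k-x_k\|\le\varepsilon_k$, and hence

$$\sum_{k=1}^\infty\|y_k-x_k\|<\infty. \tag{3.3}$$

We use no other property of $y_k$.

**Lemma 3.2.** *The number $\gamma_k$ is well defined, and for $z\in\Gamma$,*

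$$\|u_k-z\|^2+\Big(\frac2{\rho_k}-1\Big)\|y_k-u_k\|^2\le\|y_k-z\|^2, \tag{3.4}$$

$$\rho_k\|r_k\|\le\|A\|\,\|y_k-u_k\|. \tag{3.5}$$

*Proof.* By (2.1) for $T$, we have $\langle A^*r_k,y_k-z\rangle=\langle r_k,Ay_k-Az\rangle\ge\|r_k\|^2$. Thus $r_k\ne0$ implies $A^*r_k\ne0$, and $\gamma_k$ is well defined. Both branches of its definition give $\gamma_k\|A^*r_k\|^2=\rho_k\|r_k\|^2$. Since $y_k-u_k=\gamma_kA^*r_k$,

$$\rho_k\langle y_k-u_k,y_k-z\rangle\ge\rho_k\gamma_k\|r_k\|^2=\|y_k-u_k\|^2,$$

and (3.4) follows on expanding $\|(y_k-z)-(y_k-u_k)\|^2$. Finally,

$$\rho_k\|r_k\|^2=\|y_k-u_k\|\,\|A^*r_k\|\le\|A\|\,\|y_k-u_k\|\,\|r_k\|,$$

which gives (3.5). □

**Lemma 3.3.** *Let $z\in\Gamma$, $\sigma=\sqrt{\lambda(1-\lambda)}$ and $a_k=\|(x_k-z,\sigma v_k)\|$. Then*

$$a_{k+1}^2+\lambda^2\|v_{k+1}\|^2+\Big(\frac2{\rho_k}-1\Big)\|y_k-u_k\|^2\le\big(a_k+\|y_k-x_k\|\big)^2. \tag{3.6}$$

*Proof.* Put $p=(u_k-z,\sigma v_k)$ and $q=(x_{k+1}-z,\sigma v_{k+1})$. By (3.2),

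$$p-q=\big(\lambda v_{k+1},\,\sigma(v_k-v_{k+1})\big),\qquad x_{k+1}+(1-\lambda)(v_k-v_{k+1})=w_k-v_{k+1}=Uw_k.$$

Therefore, by (2.1) for $U$,

$$\langle p-q,q\rangle=\lambda\big\langle v_{k+1},\,x_{k+1}+(1-\lambda)(v_k-v_{k+1})-z\big\rangle=\lambda\langle w_k-Uw_k,Uw_k-z\rangle\ge0. \tag{3.7}$$

Hence $a_{k+1}^2+\lambda^2\|v_{k+1}\|^2\le\|q\|^2+\|p-q\|^2\le\|p\|^2$. By (3.4), the left side of (3.6) is then at most $\|(y_k-z,\sigma v_k)\|^2$. The triangle inequality gives $\|(y_k-z,\sigma v_k)\|\le a_k+\|y_k-x_k\|$. □

**Theorem 3.4.** *Assume (A1) and (A2). Let $I-U$ and $I-T$ be demiclosed at the origin, let $0<\lambda\le1$, and let*

$$0<\liminf_{k\to\infty}\rho_k\le\limsup_{k\to\infty}\rho_k<2.$$

*Then the iterates of Algorithm 3.1 satisfy $v_k\to0$ and $x_k\rightharpoonup x^*$ for some $x^*\in\Gamma$. In particular, $(v_k,x_k)\rightharpoonup(0,x^*)$. The same holds for the iteration (3.2) with any points $y_k$ that satisfy (3.3).*

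*Proof.* Fix $z\in\Gamma$ and write $e_k=\|y_k-x_k\|$. By (3.6), $a_{k+1}\le a_k+e_k$. So the nonnegative sequence $a_k+\sum_{j\ge k}e_j$ is nonincreasing, and $a_k$ converges. Consequently $(a_k+e_k)^2-a_{k+1}^2\to0$. Now (3.6), (3.5) and the bounds on $\rho_k$ give

$$v_k\to0,\qquad y_k-u_k\to0,\qquad r_k\to0.$$

In particular, $\|x_k-z\|^2=a_k^2-\sigma^2\|v_k\|^2$ converges, and $y_k-x_k$ and $w_k-x_k$ both tend to $0$.

If $x_{k_j}\rightharpoonup\bar x$, it follows that $w_{k_j}\rightharpoonup\bar x$ and $Ay_{k_j}\rightharpoonup A\bar x$. Since $(I-U)w_k=v_{k+1}\to0$ and $(I-T)Ay_k=r_k\to0$, demiclosedness yields $\bar x\in\Gamma$. Lemma 2.2 with $K=\Gamma$ completes the proof. □

**Remark 3.5.** (i) Identity (3.7) explains why the dual variable causes no difficulty. For $0<\lambda<1$, it says that the update $(u_k,\sigma v_k)\mapsto(x_{k+1},\sigma v_{k+1})$ is itself a directed operator on $H_1\times H_1$, with fixed point set $F(U)\times\{0\}$. For $\lambda=1$, the same computation applies with $\sigma=0$.

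(ii) The resulting inequality $\|q\|^2+\|p-q\|^2\le\|p\|^2$ is a rearrangement of one reached by a longer expansion in the proof of [6, Lemma 3.3]. Because we read it as a comparison of distances, the inertia needs only the triangle inequality, and [6, Lemmas 2.3 and 2.4] are not required. Because (3.4) and (3.5) hold on both branches of the stepsize rule, the convergence proof has no cases.

(iii) The choice $y_k=x_k$ gives the weak convergence of (1.2) under the same hypotheses. Any number of inertial terms is allowed, provided (3.3) holds.

## 4. EXAMPLES

**Example 4.1.** Let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets with $C\cap A^{-1}(Q)\ne\varnothing$, and take $U=P_C$ and $T=P_Q$. The first inequality in (2.1) is the variational characterization of a projection, so both operators are directed. If $x_k\rightharpoonup x$ and $x_k-P_Cx_k\to0$, then $P_Cx_k\rightharpoonup x$, and $x\in C$ because $C$ is weakly closed. Thus $I-P_C$, and likewise $I-P_Q$, is demiclosed at the origin. With parameters as in Theorem 3.4, the iterates converge weakly to a solution of the SFP.

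**Example 4.2.** In [6, Algorithm 3.1] the inertial condition is printed as $0\le\max\{\alpha_k,\beta_k\}\le\overline\alpha_k$, where $\overline\alpha_k\ge0$ is the bound corresponding to (3.1). The intended meaning is $\alpha_k,\beta_k\in[0,\overline\alpha_k]$. This is how the condition is stated in [6, Section 4], and the proof in [6] relies on it.

The printed condition alone would not suffice. Take $H_1=H_2=\mathbb R$, $A=U=T=I$, $\alpha_k=-1$ and $\beta_k=0$. Then $\max\{\alpha_k,\beta_k\}=0$, but $x_{k+1}=y_k=x_{k-1}$, so $\{x_k\}$ diverges whenever $x_0\ne x_1$. This is why (3.1) is written with absolute values.
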